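\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\overline{\pi}}
\newcommand{\cut}[1]{\left\|#1\right\|_{\infty\to1}}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\Tr}{Tr}

\title{Short node summaries classify no better than the degrees\\ in weakly separated or sparse Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each node of a network compresses its list of neighbors into $k$ bits, in any way it likes, and that the nodes must be classified from these $n$ summaries. We consider the undirected Stochastic Block Model with a fixed number of classes, whose connection probabilities have a common order $p\geq 1/n$ and stay away from one. When the signal-to-noise ratio is bounded and $k=o(np\ln(e/p))$, we prove that the summaries are asymptotically no more informative than the degrees: no method classifies a larger proportion of the nodes than the rule which labels each node from its own degree. This range of $k$ covers every vanishing fraction of the entropy of a neighbor list, from bounded degrees to dense graphs, and it cannot be enlarged to any fixed fraction. The conclusion persists for a growing signal-to-noise ratio if the allowed length is divided by its seventh power. When $np\leq n^{1/30}$, it holds at every signal-to-noise ratio for summaries of $c\ln n$ bits with $c$ small, and this order is also optimal.
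\end{abstract}

\section{Introduction}

Large networks are often analysed through a short description of each node. This may be its degree, a sample of its neighbors, a hash of its neighbor list, or a few random projections of its row in the adjacency matrix. Such descriptions are computed separately at each node and replace $n^2$ variables by $n$ short messages. It is natural to ask which description is best, and how long it has to be.

We study this question in the Stochastic Block Model (SBM) of \citet{holland}. \citet{cdr} showed that the degrees are enough to recover the classes when the classes have distinct and sufficiently separated expected degrees. Yet the graph can contain far more information than its degrees. With two symmetric classes the degree of a node says nothing about its label, whereas the graph allows a nontrivial classification once the signal-to-noise ratio exceeds a constant \citep{massoulie,mns}. One may therefore hope that a richer summary would keep the economy of the degrees and dispense with the assumption on them. Random projections of the rows are used for clustering in this spirit by \citet{priest}.

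Our main result is that, for weakly separated or sparse models, the degree is already the best short summary. When the signal-to-noise ratio is bounded, the optimal proportion of well classified nodes is asymptotically the same for summaries of $\lceil\log_2Q\rceil$ bits, where $Q$ is the number of classes, and for summaries holding any vanishing fraction of the entropy of a neighbor list. The summaries and the classifier are arbitrary, and may use the parameters, the names of the nodes and shared randomness. The only structural restriction is that each node writes its summary once, without seeing the others.

In computer science this framework is called distributed sketching \citep{becker}. Its difficulty is that every edge is seen by two nodes, so that messages which are useless separately can be decoded together. \citet{agm} exploit this to find a spanning forest from polylogarithmic messages. Lower bounds such as those of \citet{yu} and \citet{ako} rest on specially constructed graph distributions. For a planted model, \citet{chen} obtain lower bounds on finding cliques, even with several rounds, but they work with directed graphs, whose rows are conditionally independent. The communication bounds of \citet{barnes} and \citet{dudeja} likewise concern machines holding independent samples.

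Other resources have also been studied. \citet{yun} give clustering algorithms with small memory, \citet{wu} prove limits for local streaming algorithms, and \citet{garg} prove memory lower bounds for detecting planted structures. \citet{simchowitz} treat matrix-vector queries in a Gaussian model. To our knowledge, no earlier result identifies the best accuracy attainable from arbitrary node summaries in the undirected SBM.

Section \ref{model} defines the model and states the results. Section \ref{proofs} proves the main bound, by replacing the neighbors of one node, group after group, by neighbors that ignore the labels. Section \ref{classif} derives the optimality of the degree classifier. Section \ref{seeds} gives an algorithm which shows that the orders of length are optimal in the two main regimes. Classical inequalities are collected in Appendix \ref{tools}.

\section{The Stochastic Block Model and its node summaries}\label{model}

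\subsection{Model}

Write $[n]=\{1,\dots,n\}$. The labels $Z_1,\dots,Z_n$ are independent with law $\alpha$ on $[Q]$. Given $Z$, the variables $(X_{ij})_{i<j}$ are independent with $X_{ij}\sim\B(\pi_{Z_iZ_j})$, where $\pi$ is symmetric. We set $X_{ji}=X_{ij}$ and $X_{ii}=0$. The number $Q$ is fixed, while $\alpha$ and $\pi$ may depend on $n$. Let
\[
p=\max_{q,r}\pi_{qr},\qquad \Delta=p-\min_{q,r}\pi_{qr},\qquad d=np .
\]

\paragraph{Assumption.} For a fixed $\kappa\in(0,1)$,
\begin{equation}\label{reg}\tag{R}
d\geq1\qquad\text{and}\qquad \kappa p\leq\pi_{qr}\leq1-\kappa\quad\text{for all }q,r\in[Q].
\end{equation}
The letter $C$ denotes constants which depend only on $Q$ and $\kappa$ and may change from line to line. Two quantities govern the results:
\[
\lambda=\max\left(1,\frac{n\Delta^2}{p}\right),\qquad h=np\ln\frac ep .
\]
The first is the signal-to-noise ratio. The second is the order of the entropy of one row of $X$. It is of order $n$ in dense graphs and $\ln n$ when $d$ is bounded. Note that $\lambda\leq d$ and $h\leq n$. We write $\HH$, $\I$, $\KL$ and $\TV$ for entropy, mutual information, relative entropy and total variation distance.

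\subsection{Degree distribution}

Let $\op_q=\sum_r\alpha_r\pi_{qr}$. Given $Z_i=q$, the degree $D_i=\sum_jX_{ij}$ has the binomial law $\B(n-1,\op_q)$. The best guess of $Z_i$ from $D_i$ is thus correct with probability
\[
a_n=\sum_{x=0}^{n-1}\ \max_{q\in[Q]}\ \alpha_q\binom{n-1}{x}\op_q^{\,x}(1-\op_q)^{n-1-x}.
\]
We call this rule the \emph{degree classifier}. Each node can apply it and report the result with $\lceil\log_2Q\rceil$ bits.

\begin{dfn}
The graph $X^{[i]}$ is obtained from $X$ by replacing the variables $(X_{ij})_{j\neq i}$ by variables which, given $(Z,X)$, are independent with law $\B(\op_{Z_i})$.
\end{dfn}

In $X^{[i]}$, node $i$ keeps its degree distribution but chooses its neighbors without regard to their labels. Write $Z_{-i}=(Z_j)_{j\neq i}$. As a function of $Z_i=q$, the likelihood of $(Z_{-i},X^{[i]})$ is proportional to $\op_q^{\,x}(1-\op_q)^{n-1-x}$, where $x$ is the degree of $i$. So in this graph the degree of $i$ is exactly sufficient for $Z_i$, even for an observer who knows all the edges and all the other labels.

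\subsection{Node summaries}

\begin{dfn}
A family of $k$-bit summaries is a vector $M=(M_i)_{i\in[n]}$ of the form
\[
M_i=f_i(X_{i1},\dots,X_{in},\omega)\in\{0,1\}^k,
\]
where the $f_i$ are arbitrary measurable functions and $\omega$ is a random variable independent of the labels and of the graphs.
\end{dfn}

The statistician observes $\mathcal O(X)=(\omega,M,D)$, where $D=(D_i)_{i\in[n]}$. The degrees are thus given for free. We write $\mathcal O(X')$ for the same statistic computed on another graph $X'$. A classifier $\widehat Z$ is any function of $\mathcal O(X)$ with values in $[Q]^n$. Its accuracy is
\[
\acc(\widehat Z)=\max_{s}\frac1n\sum_{i=1}^n\one\{s(\widehat Z_i)=Z_i\},
\]
where $s$ runs over the permutations of $[Q]$.

\begin{dfn}
The gain of the summaries over the degrees is
\[
e_n=\frac1n\sum_{i=1}^n\TV\Big(\big(Z,\mathcal O(X)\big),\big(Z,\mathcal O(X^{[i]})\big)\Big).
\]
\end{dfn}

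\subsection{Main results}

\begin{theorem}\label{main}
Under Assumption \eqref{reg}, every family of $k$-bit summaries satisfies both
\[
\text{(a)}\quad e_n\leq C\left(\frac{\lambda^7\,(k+\ln(ed))}{h}\right)^{1/10}
\qquad\text{and}\qquad
\text{(b)}\quad e_n\leq C\left(\frac{d^{25}\,2^{(Q+2)k}}{n}\right)^{1/40}.
\]
\end{theorem}

\begin{theorem}\label{optimal}
For every family of summaries and every classifier,
\[
\E\acc(\widehat Z)\leq a_n+e_n+\frac{C}{\sqrt n}
\qquad\text{and}\qquad
\I(Z;M\mid D,\omega)\leq Cn\sqrt{e_n}.
\]
\end{theorem}

\subsubsection*{Asymptotic regimes}

Since $\ln(ed)=o(h)$ uniformly over $1\leq d\leq n$, Theorem \ref{main} gives $e_n\to0$ under \eqref{reg} in each of the following cases:
\begin{enumerate}[(i)]
\item $\lambda$ is bounded and $k=o(h)$, at any density;
\item $p$ is bounded away from zero, $\Delta=O(\sqrt{\ln n/n})$ and $k=o(n/\ln^7n)$;
\item $d\leq n^{1/30}$ and $k\leq(\log_2n)/(7Q+14)$, at any signal-to-noise ratio.
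\end{enumerate}
In these cases the best expected accuracy is $a_n+o(1)$, and the degree classifier attains it. Case (ii) is the scale of separation at which the consistency bound of \citet{cdr} begins to apply. Case (iii) includes bounded and logarithmic degrees.

If $\op_q=\op_r$ for two classes $q\neq r$, then $a_n\leq1-\min(\alpha_q,\alpha_r)$. Hence, in these regimes and with fixed positive class proportions, the assumption of distinct expected degrees made by \citet{cdr} is necessary for consistent classification from \emph{any} summaries of the stated lengths.

The last result shows when longer summaries do help. In the model it concerns, $a_n=1/2$.

\begin{prop}\label{upper}
Assume \eqref{reg}, with $Q=2$, $\alpha=(\frac12,\frac12)$, $\pi_{11}=\pi_{22}=p$ and $\pi_{12}=p-\Delta$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, if $n\Delta^2/p\geq C_\varepsilon$, then $\E\acc(\widehat Z)\geq1-\varepsilon$ for some classifier based on summaries of at most $C_\varepsilon h/\lambda$ bits.
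\end{prop}

In this model, consider the least $k$ which allows a given expected accuracy in $(\frac12,1)$. It is $\Theta(np\ln(e/p))$ when $\lambda$ is a large enough constant. It is $\Theta(\ln n)$ when $\Delta/p$ is a positive constant and $d$ lies between a large enough constant and $n^{1/30}$.

\section{Proof of the sufficiency of the degrees}\label{proofs}

We split the nodes into groups of size about $m$ and pass from $X$ to $X^{[i]}$ one group at a time. Each step concerns a rectangle of the adjacency matrix. The first paragraph makes the labels of its columns conditionally independent. The second shows that a typical row of the rectangle can then be redrawn almost unnoticed. The third deals with the edges outside the rectangle. Throughout, $m\leq n$ is such that
\[
\beta=\sqrt{m\lambda/n}\leq1,\qquad\text{and so}\qquad m\Delta^2/p\leq\beta^2\leq1 .
\]
We may assume $\Delta>0$, since otherwise $e_n=0$.

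\subsection{Independent labels within a small group}

The edges inside a group make its labels dependent. A little more information removes this dependence exactly. The device is the Gaussian decomposition of a spin system into product measures, as in \citet{bb}. We combine it with Grothendieck's inequality, which \citet{gv} used to handle sparse block models.

\begin{prop}\label{decouple}
Let $T$ be a set of at most $m$ nodes, and let $X_{TT}$ be the graph induced on $T$. There is a function $\Xi$ of $(Z_T,X_{TT})$ and of independent noise such that $\Xi$ determines $X_{TT}$, the labels $(Z_j)_{j\in T}$ are independent given $\Xi$, and $\I(Z_T;\Xi)\leq C\beta m$.
\end{prop}

\begin{proof}
Encode the labels by the vector $v=(\one\{Z_j=q\})_{j\in T,\,q\in[Q]}$. Up to a term free of $Z$, the log-likelihood of $X_{TT}$ is $\frac12v^\top Av$, where
\[
A_{(j,q),(j',r)}=\one\{j\neq j'\}\big((X_{jj'}-p)\Theta_{qr}-\Theta'_{qr}\big),
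\]
\[
\Theta_{qr}=\ln\frac{\pi_{qr}(1-p)}{p(1-\pi_{qr})},\qquad \Theta'_{qr}=\KL\big(\B(p)\,\|\,\B(\pi_{qr})\big).
\]
By \eqref{reg}, $|\Theta_{qr}|\leq C\Delta/p$ and $\Theta'_{qr}\leq C\Delta^2/p$. Lemma \ref{cutnorm}, applied given $Z$, yields
\[
\E\cut{A}\leq C\frac\Delta p\big(m\sqrt{mp}+m^2\Delta\big)+Cm^2\frac{\Delta^2}p\leq C\beta m .
\]
By Lemma \ref{gro} there is a diagonal matrix $\Lambda$, a function of $X_{TT}$, with $-\Lambda\preceq A\preceq\Lambda$ and $\Tr\Lambda\leq2\cut{A}$. With $g$ an independent standard Gaussian vector, put
\[
\xi=(\Lambda+A)^{1/2}v+g,\qquad \Xi=(X_{TT},\xi).
\]
The posterior probability of the labels given $\Xi$ is proportional to
\[
\prod_{j\in T}\alpha_{Z_j}\cdot\exp\Big(\tfrac12v^\top Av-\tfrac12v^\top(\Lambda+A)v+\xi^\top(\Lambda+A)^{1/2}v\Big).
\]
The quadratic terms in $A$ cancel and $\Lambda$ is diagonal, so this is a product over $j$.

Comparison with independent $\B(p)$ edges gives $\I(Z_T;X_{TT})\leq Cm^2\Delta^2/p\leq C\beta m$, by \eqref{klb}. Comparison of $\xi$ with $g$ gives
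\[
\I(Z_T;\xi\mid X_{TT})\leq\tfrac12\E\,v^\top(\Lambda+A)v\leq\E\Tr\Lambda\leq C\beta m .\qedhere
\]
\end{proof}

\subsection{Redrawing one row of a rectangle}\label{rectangle}

Let $R$ (the rows) and $T$ (the columns) be disjoint sets with sizes between $m/2$ and $m$. The rows have fixed labels $(z_i)_{i\in R}$. The columns have independent random labels $\tau=(\tau_j)_{j\in T}$, with arbitrary laws. Given $\tau$, the entries $Y_{ij}\sim\B(\pi_{z_i\tau_j})$ are independent.

Let $G=G(Y)$ be a statistic consisting of:
\begin{itemize}
\item for each row $i$, its sum and a function $g_i$ of that row with values in $\{0,1\}^{2k}$;
\item for each column $j$, the counts $K_j=\big(\sum_{i:z_i=q}Y_{ij}\big)_{q\in[Q]}$ and a function $g_j$ of that column with values in $\{0,1\}^{Qk}$.
\end{itemize}
For $i\in R$, let $Y^i$ be obtained by redrawing row $i$, with fresh randomness, from its conditional law given the other rows. This law does not condition on $\tau$. Thus $Y^i$ has the law of $Y$, and its row $i$ is independent of $\tau$ given the other rows.

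\begin{prop}\label{redraw}
The inequality
\[
\frac1{|R|}\sum_{i\in R}\TV\Big(\big(\tau,G(Y)\big),\big(\tau,G(Y^i)\big)\Big)\leq C\big(\sqrt\theta+\beta^4\big)
\]
holds with $\theta=\lambda(k+\ln(ed))/h$. If $mp\leq1$, it also holds with $\theta=\big(p\,2^{(Q+2)k}\big)^{1/4}+1/m$.
\end{prop}

\begin{proof}
\textbf{1. Sufficiency of the counts.} The likelihood of column $j$, as a function of $\tau_j$, depends on the column only through $K_j$. Hence the law of $\tau$ given $Y$ is a product $\nu=\bigotimes_j\nu_j$ which is determined by $G$.

Fix $i$, and write $x=(x_j)_{j\in T}$ for row $i$ of $Y$. By Bayes' formula, the law of $\tau$ given the other rows has the following density with respect to $\nu$:
\[
F_x(\tau)=\prod_{j\in T}\big(1+u_j^{x_j}(\tau_j)\big).
\]
Here $1+u_j^1(t)$ is proportional to $1/\pi_{z_it}$ and $1+u_j^0(t)$ is proportional to $1/(1-\pi_{z_it})$, both being normalized to have mean one under $\nu_j$. These functions are determined by $G$. Since $Y^i$ and $Y$ have the same law, the $i$-th term of the average is
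\begin{equation}\label{tvformula}
t_i=\tfrac12\,\E\big\|\E[F_x\mid G]-1\big\|_{L^1(\nu)},
\end{equation}
where the conditional expectation averages over $x$.

Let $b_j=\sum_t\nu_j(t)\pi_{z_it}$. A first-order expansion around $p$, valid by \eqref{reg}, gives
\[
u_j^1(t)=-\frac{\pi_{z_it}-b_j}{p}+O\Big(\frac{\Delta^2}{p^2}\Big),\qquad
u_j^0(t)=\frac{\pi_{z_it}-b_j}{1-p}+O(\Delta^2).
\]
Therefore
\begin{equation}\label{ubounds}
|u_j^1|\leq C\Delta/p,\qquad |u_j^0|\leq C\Delta,\qquad |pu_j^1+(1-p)u_j^0|\leq C\Delta^2/p .
\end{equation}

\medskip\noindent
\textbf{2. A truncated second moment.} Regard $U(x)=(u_j^{x_j})_{j\in T}$ as a vector of the Hilbert space $\bigoplus_jL^2(\nu_j)$. For any two binary vectors $x$ and $x'$,
\[
\langle F_x,F_{x'}\rangle_{L^2(\nu)}=\prod_j\Big(1+\big\langle u_j^{x_j},u_j^{x'_j}\big\rangle\Big)\leq\exp\langle U(x),U(x')\rangle,
\]
because every factor is nonnegative.

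Call $x$ \emph{light} if $\sum_jx_j\leq2p^2/\Delta^2$, and let $\phi(x)$ be the indicator of this property. By \eqref{ubounds}, $\|U(x)\|\leq C$ for light $x$. The row sum is dominated by $\B(m,p)$, and $2p^2/\Delta^2\geq2$. So by \eqref{chernoff} the row fails to be light with probability at most $(e\beta^2/2)^2\leq2\beta^4$.

Given $G$, let $x'$ be an independent copy of $x$, and set
\[
V=\langle U(x),U(x')\rangle,\qquad \chi_i=\E\big[\phi(x)\phi(x')(e^V-1)\mid G\big].
\]
Every $F_x$ has mean one under $\nu$. It follows that $\|F_x-1\|_{L^1(\nu)}\leq2$ and
\[
\big\|\E[\phi(x)(F_x-1)\mid G]\big\|_{L^2(\nu)}^2\leq\chi_i .
\]
Hence \eqref{tvformula} gives $t_i\leq\frac12\E\sqrt{\chi_i}+2\beta^4$. By Jensen's inequality it remains to prove, for each of the two values of $\theta$, that
\begin{equation}\label{goal}
\frac1{|R|}\sum_{i\in R}\E\chi_i\leq C\theta .
\end{equation}
Note that $|V|\leq C$ whenever $\phi(x)\phi(x')=1$.

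\medskip\noindent
\textbf{3. The first value of $\theta$.} This step converts entropy into variance through a subgaussian inequality, in the manner of \citet{barnes}. Let $s_i$ be the relative entropy of the law of $x$ given $G$ with respect to $\B(p)^{\otimes T}$. Relative entropy with respect to a product measure is superadditive, so
\[
\sum_{i\in R}\E s_i\leq\HH(G)+\KL\big(\mathrm{law}(Y)\,\|\,\B(p)^{\otimes R\times T}\big)\leq Cm\big(k+\ln(ed)\big).
\]
We used \eqref{maxent} for the sums and the counts in $G$, and the bound $Cm^2\Delta^2/p\leq Cm$ for the relative entropy.

Fix $G$ and a unit vector $w$ of the Hilbert space. By \eqref{ubounds} we can write $\langle U(x),w\rangle=c_0+\sum_jc_j(x_j-p)$, with
\[
\sum_jc_j^2\leq C\frac{\Delta^2}{p^2},\qquad c_0^2\leq C\frac{m\Delta^4}{p^2}\leq C\frac{\Delta^2}p\leq C\frac\lambda h .
\]
Since $\Delta^2/(p^2\ln(e/p))\leq\lambda/h$, Lemma \ref{ks} gives
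\[
\E\big[\langle U(x),w\rangle^2\mid G\big]\leq\vartheta_i,\qquad\text{where }\vartheta_i=C\frac\lambda h(s_i+1).
\]
This holds for every unit vector $w$. Taking the supremum over $w$ gives
\[
\E[\phi(x)\phi(x')V\mid G]=\big\|\E[\phi(x)U(x)\mid G]\big\|^2\leq\vartheta_i .
\]
Conditioning on $x'$ and taking $w$ proportional to $U(x')$ gives $\E[\phi(x)\phi(x')V^2\mid G]\leq C\vartheta_i$. As $e^V-1\leq V+CV^2$ for light rows, we obtain $\chi_i\leq C\vartheta_i$, and \eqref{goal} follows.

\medskip\noindent
\textbf{4. The second value of $\theta$.} Assume $mp\leq1$. Identify $Y$ with its set of edges, and let $q_{ij}=P(Y_{ij}=1\mid G)$. Since $\Delta\leq p$, \eqref{ubounds} gives $|V|\leq C\sum_j(x_j+p)(x'_j+p)$. Hence
\begin{equation}\label{chisparse}
\chi_i\leq C\sum_j(q_{ij}+p)^2\leq C\Big(p+\sum_jq_{ij}^2\Big).
\end{equation}
For $\gamma\in(0,1]$, let $\mathcal D=\{(i,j):q_{ij}>\gamma\}$ and $N=|Y\cap\mathcal D|$. The statistic $G$ determines $|Y|$, so $\sum_{i,j}q_{ij}=|Y|$ and $|\mathcal D|\leq|Y|/\gamma$. Also $\E|Y|\leq m^2p\leq m$, and therefore
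\begin{equation}\label{qsquare}
\E\sum_{i,j}q_{ij}^2=\E\sum_{(i,j)\in Y}q_{ij}\leq\gamma m+\E N .
\end{equation}

We bound $N$ by counting. Let $t\geq\gamma m$ be an integer. To each value $y$ of $Y$ with $N\geq t$ and $|y|\leq8m$, associate a set $S\subset y\cap\mathcal D$ of $t$ edges, and put $y^\circ=y\setminus S$. By \eqref{reg},
\[
P(Y=y)\leq(p/\kappa)^t\,P(Y=y^\circ).
\]
Given $y^\circ$, the graph $y$ can be specified in three steps.
\begin{itemize}
\item Give the multiset of the rows of the edges in $S$, and the multiset of the pairs $(j,z_i)$ for $(i,j)\in S$. There are at most $\binom{m+t-1}{t}\binom{Qm+t-1}{t}\leq(C/\gamma^2)^t$ choices. This determines all the row sums and counts of $y$.
\item Give the values of $g_i$ and $g_j$ for the rows and columns which meet $S$. There are at most $2^{(Q+2)kt}$ choices. All other rows and columns are the same in $y$ and $y^\circ$. So $G(y)$ is now determined, and with it $\mathcal D$.
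\item Give $S$ as a subset of $\mathcal D$. There are at most $(8em/(\gamma t))^t\leq(8e/\gamma^2)^t$ choices.
\end{itemize}
Summing over $y^\circ$, we find a constant $C_1\geq1$ such that
\[
P(N\geq t,\ |Y|\leq8m)\leq\big(C_1\,p\,2^{(Q+2)k}\gamma^{-4}\big)^t .
\]
Choose $\gamma=(2C_1p\,2^{(Q+2)k})^{1/4}$. If $\gamma>1$ the proposition is trivial. Otherwise the last bound is $2^{-t}$. By \eqref{chernoff}, we also have $P(|Y|\geq t)\leq2^{-t}$ for $t>8m$. Hence $\E N\leq\gamma m+C$. Together with \eqref{chisparse}, \eqref{qsquare} and $p\leq\gamma$, this proves \eqref{goal}.
\end{proof}

\subsection{Bound of the gain (proof of Theorem \ref{main})}

The gain is an average over $\omega$, so we may fix $\omega$. Let $L$ be an integer with $2\lambda\leq L\leq n$. Split $[n]$ into $L$ groups of size $\lfloor n/L\rfloor$ or $m=\lceil n/L\rceil$. Then $\beta^2\leq2\lambda/L\leq1$.

Let $R$ be any one of the groups, and call the others $T_1,\dots,T_{L-1}$. It is enough to bound the average over $i\in R$ of the terms defining $e_n$. Let $\Xi_1,\dots,\Xi_{L-1}$ be given by Proposition \ref{decouple} for $T_1,\dots,T_{L-1}$, with independent noises.

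For $i\in R$ and $1\leq l<L$, put
\[
\mathcal G_{il}=\big(Z_R,\ \Xi_l,\ X_{(R\setminus\{i\})\times T_l}\big).
\]
With fresh randomness, draw $\widetilde x_{il}$ from the conditional law of $(X_{ij})_{j\in T_l}$ given $\mathcal G_{il}$. The labels of $T_l$ remain independent given $\mathcal G_{il}$. So the entries of $\widetilde x_{il}$ are conditionally independent Bernoulli variables, with parameters
\[
b_{ij}=\E[\pi_{Z_iZ_j}\mid\mathcal G_{il}],\qquad j\in T_l .
\]
Let $X^{i,l}$ be the graph obtained from $X$ by replacing the edges between $i$ and $T_{l'}$ by $\widetilde x_{il'}$, for every $l'\leq l$. In particular $X^{i,0}=X$.

\paragraph{1. The last graph is close to $X^{[i]}$.}
For $j\in T_l$, Pinsker's inequality gives $\E(b_{ij}-\op_{Z_i})^2\leq\Delta^2\,\I(Z_j;\mathcal G_{il})$. The labels are independent a priori, so
\[
\sum_{j\in T_l}\I(Z_j;\mathcal G_{il})\leq\I(Z_{T_l};\mathcal G_{il})\leq\I(Z_{T_l};\Xi_l)+Cm^2\frac{\Delta^2}p\leq C\beta m .
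\]
Condition on $Z$, on $\Xi_1,\dots,\Xi_{L-1}$ and on the edges not incident to $i$. Row $i$ of $X^{i,L-1}$ then has independent entries, with parameters $b_{ij}$ for $j\notin R$ and $\pi_{Z_iZ_j}$ for $j\in R\setminus\{i\}$. By \eqref{klb}, its expected relative entropy with respect to row $i$ of $X^{[i]}$ is at most
\[
\frac Cp\big(\Delta^2\beta n+m\Delta^2\big)\leq C\lambda\beta .
\]
A second use of Pinsker's inequality gives
\begin{equation}\label{last}
\TV\big((Z,X^{i,L-1}),(Z,X^{[i]})\big)\leq C\sqrt{\lambda\beta}.
\end{equation}

\paragraph{2. Consecutive graphs have close summaries.}
Fix $l$, and write $T=T_l$, $\tau=Z_T$ and $Y=X_{R\times T}$. Realize the edges as $X_{uv}=\one\{\zeta_{uv}\leq\pi_{Z_uZ_v}\}$, with independent uniform variables $\zeta_{uv}$. Let $\mathcal F$ consist of:
\begin{itemize}
\item the labels outside $T$;
\item the variables $\zeta_{uv}$, except those of pairs inside $T$ or between $R$ and $T$;
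\item all the $\Xi_{l'}$, and all the $\widetilde x_{il'}$ with $i\in R$ and $l'\neq l$.
\end{itemize}
Apart from $\Xi_l$, these variables are jointly independent of $\tau$, of $\Xi_l$ and of the $\zeta_{uv}$ between $R$ and $T$. Given $\mathcal F$, the pair $(\tau,Y)$ is therefore as in paragraph \ref{rectangle}. The restrictions of $X^{i,l-1}$ and $X^{i,l}$ to $R\times T$ are respectively $Y$ and $Y^i$. Outside this rectangle the two graphs coincide, and are determined by $(\mathcal F,\tau)$.

We now define functions $g_i$ and $g_j$ which depend on $\mathcal F$, but neither on $\tau$ nor on which row is redrawn.
\begin{itemize}
\item For $i\in R$, the entries of row $i$ outside $T$ are determined by $\mathcal F$, both in $X$ and in $X^{i,l-1}$. Let $g_i$ complete a row of the rectangle in each of these two ways, and return the two values of $f_i$.
\item For $j\in T$, the edges from $j$ to the rest of $T$ are determined by $\Xi_l$. Its edges to nodes outside $R\cup T$ are determined by $\mathcal F$ and the single label $\tau_j$. Let $g_j$ complete a column of the rectangle for each of the $Q$ possible values of $\tau_j$, and return the $Q$ values of $f_j$.
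\end{itemize}
Let $G$ be the corresponding statistic. In both $X^{i,l-1}$ and $X^{i,l}$, the summary of $i$ is the second component of $g_i$. The summary of any other $i'\in R$ is the first component of $g_{i'}$. The summary of $j\in T$ is component $\tau_j$ of $g_j$. The remaining nodes have no edge in the rectangle. The degrees are recovered from the sums and counts in $G$.

Consequently there is a function $\Phi_i$ such that
\[
\big(Z,\mathcal O(X^{i,l-1})\big)=\Phi_i\big(\mathcal F,\tau,G(Y)\big),\qquad
\big(Z,\mathcal O(X^{i,l})\big)=\Phi_i\big(\mathcal F,\tau,G(Y^i)\big).
\]
Proposition \ref{redraw}, applied given $\mathcal F$, yields
\begin{equation}\label{step}
\frac1{|R|}\sum_{i\in R}\TV\Big(\big(Z,\mathcal O(X^{i,l-1})\big),\big(Z,\mathcal O(X^{i,l})\big)\Big)\leq C\big(\sqrt\theta+\beta^4\big).
\end{equation}

\paragraph{3. Choice of the number of groups.}
Add \eqref{last} and the $L-1$ inequalities \eqref{step}. Since $L\beta^4\leq2\lambda\beta$ and $e_n\leq1$, we get
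\begin{equation}\label{total}
e_n\leq C\big(\sqrt{\lambda\beta}+L\sqrt\theta\big)\leq C\Big((\lambda^3/L)^{1/4}+L\sqrt\theta\Big).
\end{equation}

For (a), take $\theta=\lambda(k+\ln(ed))/h$ and $t=(\lambda^6\theta)^{1/10}$. We may assume $t\leq1/2$. Let $L=\lceil\lambda^3/t^4\rceil$. Then $L\geq16\lambda$ and $L\sqrt\theta\leq2t\leq1$. Since $\theta\geq1/n$, we also have $L\leq\sqrt n$. So \eqref{total} applies and gives $e_n\leq Ct$, which is (a).

For (b), take $\theta_0=(p\,2^{(Q+2)k})^{1/4}$ and $t=(d^6\theta_0)^{1/10}$, and again assume $t\leq1/2$. Let $L=\lceil d^3/t^4\rceil$. Then $L\geq16d\geq16\lambda$, so that $mp\leq2d/L\leq1$. Moreover $L\sqrt{\theta_0}\leq2t\leq1$. Since $\theta_0\geq n^{-1/4}$, we have $L\leq n^{1/8}$ and $1/m\leq\theta_0$. Thus \eqref{total} holds with $\theta=2\theta_0$ and gives $e_n\leq Ct$, which is (b). \qed

\section{Optimality of the degree classifier}\label{classif}

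We prove Theorem \ref{optimal}. Let $\varepsilon_i$ be the $i$-th term in the definition of $e_n$, and write $\mathcal O=\mathcal O(X)$.

\subsection{Accuracy}

In $X^{[i]}$ the degree of $i$ is sufficient for $Z_i$, and their joint law is the same as in $X$. So any randomized guess of $Z_i$ from $(Z_{-i},\mathcal O(X^{[i]}))$ succeeds with probability at most $a_n$. The same guess made from $(Z_{-i},\mathcal O)$ then succeeds with probability at most $a_n+\varepsilon_i$.

It remains to deal with label switching. For a permutation $s$, let $N_s=\sum_j\one\{s(\widehat Z_j)=Z_j\}$, and let $w_s$ be probability weights proportional to $\exp(N_s/\sqrt n)$. Their entropy is at most $\ln Q!$, which gives
\[
\max_sN_s\leq\sum_sw_sN_s+\sqrt n\,\ln Q! .
\]
Define $w^i_s$ in the same way, leaving out the term $j=i$ of $N_s$. Then $w_s\leq e^{1/\sqrt n}w_s^i$, and so
\[
\E\acc(\widehat Z)\leq\frac{e^{1/\sqrt n}}n\sum_{i=1}^n\E\sum_sw_s^i\,\one\{s(\widehat Z_i)=Z_i\}+\frac{\ln Q!}{\sqrt n}.
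\]
The weights $w^i$ are functions of $(Z_{-i},\mathcal O)$. The $i$-th expectation is thus the success probability of a randomized guess as above, and is at most $a_n+\varepsilon_i$. This proves the first inequality.

\subsection{Information}

The independence of the labels gives $\I(Z;\mathcal O)\leq\sum_i\I(Z_i;Z_{-i},\mathcal O)$ and $\I(Z;D)\geq\sum_i\I(Z_i;D_i)$. Hence
\[
\I(Z;M\mid D,\omega)=\I(Z;\mathcal O)-\I(Z;D)\leq\sum_i\big(\HH(Z_i\mid D_i)-\HH(Z_i\mid Z_{-i},\mathcal O)\big).
\]
By sufficiency, $\HH(Z_i\mid D_i)=\HH(Z_i\mid Z_{-i},\mathcal O(X^{[i]}))$. Couple $(Z,\mathcal O)$ and $(Z,\mathcal O(X^{[i]}))$ so that they differ with probability $\varepsilon_i$. Conditioning on the indicator of this event shows that the $i$-th term of the sum is at most
\[
\HH(\B(\varepsilon_i))+\varepsilon_i\ln Q\leq C\sqrt{\varepsilon_i}.
\]
Jensen's inequality completes the proof. \qed

\section{Summaries which improve on the degrees}\label{seeds}

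We prove Proposition \ref{upper} with the familiar method of classifying a subsample and extending the result by a vote. Code the two classes by $\sigma_i\in\{-1,1\}$, so that $i$ and $j$ are connected with probability $p-\frac\Delta2+\frac\Delta2\sigma_i\sigma_j$. Let $A\geq1$ be a large constant, assume $n\Delta^2/p\geq A$, and call the first $m=\lceil Ap/\Delta^2\rceil$ nodes \emph{seeds}. Note that $mp\geq A$.

\subsubsection*{Algorithm}
\begin{itemize}
\item Each node reports its set of neighbors among the seeds if it has at most $2mp$ of them. Otherwise it reports the empty set.
\item Let $Y$ be the $m\times m$ matrix of the reports of the seeds, and let $B(s)=(p-\frac\Delta2)\one\one^\top+\frac\Delta2ss^\top$. Label the seeds by a vector $\widehat\sigma\in\{-1,1\}^m$ minimizing $\cut{Y-B(\widehat\sigma)}$.
\item Label every other node $i$ by the sign of $\sum_{j\leq m}(X_{ij}-p+\frac\Delta2)\widehat\sigma_j$, computed from its report.
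\end{itemize}

\begin{proof}[Proof of Proposition \ref{upper}]
A report takes at most $Cmp\ln(e/p)\leq CAh/\lambda$ bits. Given $\sigma$, the number of neighbors of a node among the seeds has mean and variance at most $mp$. A node thus drops its neighbors with probability at most $1/A$, and drops at most $2\sqrt{mp}$ of them on average.

Let $\sigma_S$ be the vector of the true labels of the seeds. Lemma \ref{cutnorm} now gives $\E\cut{Y-B(\sigma_S)}\leq Cm\sqrt{mp}$. Up to a global change of sign, we may assume that $\rho=\langle\sigma_S,\widehat\sigma\rangle/m\geq0$. Testing against $\sigma_S$ and using the minimality of $\widehat\sigma$,
\[
\tfrac\Delta2m^2(1-\rho^2)\leq\cut{B(\sigma_S)-B(\widehat\sigma)}\leq2\cut{Y-B(\sigma_S)}.
\]
Hence $\E(1-\rho)\leq C\sqrt{p/(m\Delta^2)}\leq C/\sqrt A$.

Given $\sigma$ and $Y$, the full vote of a node $i>m$ has mean $\sigma_i\Delta m\rho/2$ and variance at most $mp$. When $\rho\geq1/2$, it has the wrong sign with probability at most $16/A$. The expected proportion of errors is therefore at most $C/\sqrt A$, which is below $\varepsilon$ for $A$ large enough.
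\end{proof}

\section{Conclusions}

Under Assumption \eqref{reg} and with a bounded signal-to-noise ratio, a node which cannot report a fixed fraction of its neighbor list can do no better than report its degree. In graphs with $d\leq n^{1/30}$, whatever the signal, improving on the degrees takes of order $\ln n$ bits per node, which is the order needed to name one neighbor. In these regimes the limits of degree-based classification are shared by all short summaries.

Some restriction on the signal is unavoidable. For a fixed dense model with two symmetric classes, $\lambda$ has order $n$, and Proposition \ref{upper} shows that a bounded number of bits already improves on the degrees. For general growing $\lambda$, the results do not settle the dependence on $\lambda$ between the scales $h/\lambda^7$ and $h/\lambda$. They concern proportions of misclassified nodes, and do not locate the threshold for making no error at all. Finally, they cover a single round. Whether iterated degree counts remain optimal when the nodes may exchange summaries several times is left open.

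\appendix

\section{Classical inequalities}\label{tools}

For $a,b\in(0,1)$, for $t>0$, and for a variable $N$ with nonnegative integer values,
\begin{align}
\KL\big(\B(a)\,\|\,\B(b)\big)&\leq\frac{(a-b)^2}{b(1-b)},\label{klb}\\
P\big(\B(m,p)\geq t\big)&\leq(emp/t)^t,\label{chernoff}\\
\HH(N)&\leq1+\ln(1+\E N).\label{maxent}
\end{align}
For a real matrix $A$, let $\cut{A}$ be the maximum of $s^\top At$ over all vectors $s,t$ with entries $\pm1$.

\begin{lemma}\label{cutnorm}
Let $X$ be the adjacency matrix of a graph on at most $m$ nodes, with independent edges of probabilities at most $p$. Then $\E\cut{X-\E X}\leq Cm\sqrt{mp}$.
\end{lemma}

\begin{proof}
Each $s^\top(X-\E X)t$ is a sum of independent centered terms bounded by $2$, with total variance at most $2m^2p$. Bernstein's inequality and a union bound over at most $4^m$ pairs $(s,t)$ give the bound $C(m\sqrt{mp}+m)$. This suffices if $mp\geq1$. Otherwise, use $\sum_{i,j}\E|X_{ij}-\E X_{ij}|\leq2m^2p\leq2m\sqrt{mp}$.
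\end{proof}

\begin{lemma}\label{gro}
For every real symmetric matrix $A$ there is a diagonal matrix $\Lambda$ such that $-\Lambda\preceq A\preceq\Lambda$ and $\Tr\Lambda\leq2\cut{A}$.
\end{lemma}

\begin{proof}
Grothendieck's theorem in factorization form \citep[see][]{pisier} provides probability vectors $a$ and $b$ such that, for all real vectors $x$ and $y$,
\[
|x^\top Ay|\leq K_G\cut{A}\Big(\sum_ja_jx_j^2\Big)^{1/2}\Big(\sum_jb_jy_j^2\Big)^{1/2},
\]
where $K_G<2$. Take $\Lambda_{jj}=\cut{A}(a_j+b_j)$.
\end{proof}

\begin{lemma}\label{ks}
For every law $\mu$ on $\{0,1\}^T$ and all real numbers $(c_j)_{j\in T}$,
\[
\E_\mu\Big(\sum_jc_j(x_j-p)\Big)^2\leq\frac{C\sum_jc_j^2}{\ln(e/p)}\Big(\KL\big(\mu\,\|\,\B(p)^{\otimes T}\big)+1\Big).
\]
\end{lemma}

\begin{proof}
The inequality of \citet{kearns}, proved in full by \citet{berend}, states that for $x\sim\B(p)$ and all real $t$,
\[
\ln\E e^{t(x-p)}\leq\frac{(1-2p)\,t^2}{4\ln((1-p)/p)},
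\]
where the right side is $t^2/8$ if $p=1/2$. Under $\B(p)^{\otimes T}$, the sum $S=\sum_jc_j(x_j-p)$ is therefore subgaussian with variance proxy $v=C\sum_jc_j^2/\ln(e/p)$, and $\E\exp(S^2/(4v))\leq\sqrt2$. The variational formula for relative entropy gives $\E_\mu S^2/(4v)\leq\KL(\mu\,\|\,\B(p)^{\otimes T})+\ln\sqrt2$.
\end{proof}

\end{document}
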